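\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Slater--Jastrow Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zweig and Bruna that separates two models of antisymmetric functions of $N$ particles: sums of Slater determinants, and one determinant times a symmetric Jastrow factor. Our hard function is a weighted Vandermonde determinant times an oscillating two-body phase. A Jastrow ansatz with two hidden layers, $O(N^2)$ neurons and weights of size $O(N^3)$ computes it exactly, while every sum of at most $e^{N^2}$ Slater determinants has squared error at least $1-e^{-N^2}$. The only analytic tool is Plancherel's identity on the line. The new function also repairs a counting error in the original argument.
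\end{abstract}

\section{Introduction}

Neural networks are now a standard way to parameterize the wavefunctions of fermions. Such a wavefunction changes sign when two particles are exchanged, and the architecture has to guarantee this. The Slater ansatz does so by adding up determinants of one-particle functions. The Jastrow ansatz~\cite{jastrow} multiplies a determinant by a symmetric function of all the particles. It is natural to ask how many determinants one small Jastrow factor can replace.

Zweig and Bruna~\cite[Theorem 3.1]{zb} state that it can replace more than $e^{N^2}$. Their lower bound uses a Pfaffian identity for Schur polynomials, a flattening according to the parity of Fourier modes, and an estimate for the partition function. Their upper bound approximates monomials by networks and follows the errors through a power series, a product and a determinant. With a different hard function, none of these steps is needed.

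\paragraph{Main Contribution:}
For every $N\ge 6$, even or odd, we write down an antisymmetric function $G$ of norm one such that:
\begin{itemize}
\item $G$ is almost orthogonal to every sum of $e^{N^2}$ Slater determinants. This follows from one application of Plancherel's identity.
\item The formula for $G$ is itself a Jastrow network of constant depth and polynomial size, so there is no approximation error to estimate.
\end{itemize}

\section{Related Work}

\subsection{Antisymmetric Ans\"atze}

Determinants supply the antisymmetry in neural wavefunctions such as FermiNet~\cite{pfau} and PauliNet~\cite{hermann}. Abrahamsen and Lin~\cite{al} show that short sums of Slater determinants approximate antisymmetric Barron functions. Carleo and Rossi~\cite{cr} show that the symmetric multiples of one fixed determinant are dense in the antisymmetric Sobolev space $H^1$, in up to three dimensions. Wang, Hu and Liu~\cite{whl} prove an exponential lower bound on the number of tensor products, rather than determinants, in an exactly antisymmetric function.

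\subsection{Architecture Separations}

Rapid oscillation is a familiar source of depth separations. Telgarsky~\cite{telgarsky} produces exponentially high frequencies by composition, and Daniely~\cite{daniely} uses an oscillating function of the inner product of two inputs. Our phase combines these two ideas. Lower bounds through the rank of a flattening are also standard~\cite{css}. The version we use, Lemma~\ref{lem:rank}, is the easy part of Schmidt's approximation theorem~\cite{schmidt}, which underlies the theory of natural orbitals~\cite{lowdin}. Lemma~\ref{lem:fourier} is an elementary relative of H\"ormander's bound for oscillatory integral operators~\cite{hormander}. We prove both lemmas in full.

The closest work is~\cite{zb}, and we know of no other argument for its theorem. We take from it the statement, the network model, the plan of reducing to low-rank approximation, and the device of passing between activations by shifts. We use none of its lemmas. Section~\ref{sec:original} explains why its hard function has to be changed.

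\section{Preliminaries and Main Theorem}

\subsection{Antisymmetric Ans\"atze}

The particles $x_1,\dots,x_N$ lie on the unit circle $S^1\subset\CC$. The Slater determinant of the \emph{orbitals} $f_1,\dots,f_N:S^1\to\CC$ is
\[
\A(f_1\otimes\dots\otimes f_N)(x)=\frac1{N!}\det\big[f_n(x_j)\big]_{n,j=1}^N .
\]
A Slater ansatz with $L$ terms and a Jastrow ansatz are, respectively, functions of the form
\[
F=\sum_{l=1}^L\A(f_1^l\otimes\dots\otimes f_N^l),
\qquad
\hat G=p\cdot\A(g_1\otimes\dots\otimes g_N),
\]
where $p:(S^1)^N\to\CC$ is symmetric.

The orbitals of $F$ are arbitrary, whereas $p$ and the $g_n$ are computed by networks. As in~\cite{zb}, a hidden layer is a map $z\mapsto\sigma(Az+B\bar z+c)$ with complex weights $A,B,c$, the activation $\sigma$ is $\exp$, $\sinh$ or $\sin$, and the output is a linear combination of the last layer. In particular, a neuron may take $\re z$ and $\im z$ as inputs.

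\subsection{Inner Products}

On $S^1$ and its powers, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm for the uniform probability measure. We identify a function of $z=e^{i\theta}$ with a function of $\theta\in[-\pi,\pi]$, so that $\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f(\theta)|^2\,d\theta$. For compactly supported $h\in L^2(\R)$, Plancherel's identity reads
\begin{equation}\label{eq:plancherel}
\int_\R|\hat h(\xi)|^2\,d\xi=2\pi\int_\R|h(t)|^2\,dt,
\qquad\text{where}\quad \hat h(\xi)=\int_\R h(t)e^{i\xi t}\,dt .
\end{equation}

\subsection{Theorem Statement}

\begin{theorem}\label{thm:main}
For every $N\ge6$ there is an antisymmetric $G:(S^1)^N\to\CC$ with $\|G\|=1$ and the following properties.
\begin{enumerate}
\item[(a)] $G=p\cdot\A(g_1\otimes\dots\otimes g_N)$ with $p$ symmetric. For each of the activations $\exp$, $\sinh$ and $\sin$, every $g_n$ is a network with one hidden layer of width at most $4$, and $p$ is a network with two hidden layers of width at most $N^2$. All weights, including biases, have modulus at most $2N^3$.
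\item[(b)] Every Slater ansatz $F$ with $L\le e^{N^2}$ terms satisfies
\[
\|F-G\|^2\ \ge\ 1-e^{-N^2}\ \ge\ \frac3{10}.
\]
\end{enumerate}
\end{theorem}

The theorem of~\cite{zb} asks for the bound $3/10$ and for a Jastrow ansatz with $\|\hat G-G\|_\infty<\epsilon$ whose width, depth and weights are polynomial in $N$ and $1/\epsilon$. It follows by taking $\hat G=G$ for every $\epsilon$.

\section{Proof Sketch}

As a function of the first particle, a sum of $L$ determinants always lies in the span of its $NL$ orbitals. It is therefore enough to find a $G$ that has a tiny component along every single orbital.

We attach a real feature $u_j$ to each particle and multiply a determinant by the phase $\prod_{j<k}e^{i\omega u_ju_k}$. This leaves the norm unchanged. Once all particles but two are frozen, the phase couples the remaining two through $e^{i\omega u_1u_2}$. This is the kernel of a rescaled Fourier transform, whose operator norm is $O(\omega^{-1/2})$. So every component is small when $\omega$ is large.

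We take the feature to be an exponential. Then $\omega u_ju_k$ is the output of one neuron, and the frequency $\omega$ costs only a bias of about $\log\omega$.

\section{Proof}

\subsection{Building the hard function $G$}

For $z=e^{i\theta}$ let
\[
u=e^{\re z-1}=e^{\cos\theta-1},\qquad s=\sin(\im z)=\sin(\sin\theta).
\]
Since $|u'|=u\,|\sin\theta|$, where the derivative is in $\theta$, we have
\begin{equation}\label{eq:us}
e^{-2}\le u\le1,\qquad |s|\le1,\qquad s^2\le|\sin\theta|\le e^2|u'| .
\end{equation}
The weight $s$ serves only to absorb the Jacobian when we change variables from $\theta$ to $u$.

Write $u_j=u(x_j)$ and take the orbitals $g_n=s\,u^{n-1}$. By Vandermonde's formula,
\[
D(x):=\det\big[g_n(x_j)\big]=\prod_{j}s(x_j)\prod_{j<k}(u_k-u_j).
\]
Our hard function is
\begin{equation}\label{eq:G}
G(x):=C\,D(x)\prod_{j<k}e^{i\omega u_ju_k},
\qquad C:=\frac1{\|D\|},\qquad \omega:=e^{2N^3}.
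\end{equation}
The product is symmetric and has modulus one, so $G$ is antisymmetric and $\|G\|=1$. A crude bound on $C$ will suffice:
\begin{equation}\label{eq:C}
1\le C^2\le e^{N^3}.
\end{equation}
The first inequality holds because $|D|\le1$. For the second, restrict each $x_j$ to the set where $\frac{2j-1}{4N}\le\re x_j\le\frac{2j}{4N}$. This set has probability at least $\frac1{4\pi N}$, since cosine is $1$-Lipschitz. There $\frac\pi4\le|\im x_j|\le1$, so $s(x_j)^2\ge\frac12$, and $u_k-u_j\ge\frac1{4eN}$ for $j<k$. As $26N\le e^N$ for $N\ge6$,
\[
\|D\|^2\ge(8\pi N)^{-N}(4eN)^{-N(N-1)}\ge(26N)^{-N^2}\ge e^{-N^3}.
\]

\subsection{From Determinants to a Single Orbital}

For $\phi\in L^2(S^1)$ and $y=(x_2,\dots,x_N)$, define $G_\phi(y)=\langle G(\cdot,y),\phi\rangle$.

\begin{lemma}\label{lem:rank}
If $\|G_\phi\|\le\eta$ whenever $\|\phi\|=1$, then every Slater ansatz $F$ with $L$ terms satisfies $\|F-G\|^2\ge1-NL\eta^2$.
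\end{lemma}

\begin{proof}
We may assume $F\in L^2$. Let $W$ be the space of square-integrable linear combinations of the orbitals of $F$, with an orthonormal basis $\phi_1,\dots,\phi_d$, where $d\le NL$. Expanding each determinant along its first column shows that $F(\cdot,y)\in W$ for almost every $y$. The closest point of $W$ to $G(\cdot,y)$ is its orthogonal projection, so
\[
\|F(\cdot,y)-G(\cdot,y)\|^2\ge\|G(\cdot,y)\|^2-\sum_{m=1}^d|G_{\phi_m}(y)|^2 .
\]
Now integrate over $y$.
\end{proof}

\subsection{Deriving the bound}

\begin{lemma}\label{lem:fourier}
The operator on $L^2(S^1)$ given by
\[
(Tf)(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}s(\theta)s(\tau)\,e^{i\omega u(\theta)u(\tau)}f(\tau)\,d\tau
\]
satisfies $\|Tf\|\le6\,\omega^{-1/2}\|f\|$.
\end{lemma}

\begin{proof}
The function $s$ is odd, while $u$ is even and maps $(0,\pi)$ diffeomorphically onto $(e^{-2},1)$. Fold the integral onto $(0,\pi)$ and substitute $t=u(\tau)$. This gives $(Tf)(\theta)=s(\theta)\,\hat h(\omega u(\theta))$, where $h$ vanishes outside $(e^{-2},1)$ and
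\[
h(u(\tau))=\frac{s(\tau)\big(f(\tau)-f(-\tau)\big)}{2\pi|u'(\tau)|},\qquad 0<\tau<\pi .
\]
By \eqref{eq:us},
\[
\int_\R|h|^2=\frac1{4\pi^2}\int_0^\pi\frac{s(\tau)^2}{|u'(\tau)|}\,|f(\tau)-f(-\tau)|^2\,d\tau\le\frac{e^2}{\pi}\|f\|^2 .
\]
Using \eqref{eq:us} and the same substitution again, and then \eqref{eq:plancherel},
\[
\|Tf\|^2=\frac1\pi\int_0^\pi s^2\,|\hat h(\omega u)|^2\,d\theta
\le\frac{e^2}\pi\int_\R|\hat h(\omega t)|^2\,dt
=\frac{2e^2}{\omega}\int_\R|h|^2
\le\frac{2e^4}{\pi\omega}\|f\|^2 .
\]
Finally, $2e^4/\pi<36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\|\phi\|=1$ and freeze $x_3,\dots,x_N$. Grouping the factors of \eqref{eq:G} gives
\[
G=C\,c\,a(x_1)a(x_2)\,(u_2-u_1)\,s(x_1)s(x_2)\,e^{i\omega u_1u_2},
\qquad a:=\prod_{k\ge3}(u_k-u)\,e^{i\omega u_ku},
\]
where $c$ collects the factors that involve only frozen particles. Hence, as a function of $x_2$,
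\[
G_\phi=C\,c\,a\cdot\big(u\,T(a\bar\phi)-T(ua\bar\phi)\big).
\]
Since $|a|,|c|,|u|\le1$, Lemma~\ref{lem:fourier} bounds the norm of this function by $12\,C\omega^{-1/2}$. Squaring and averaging over $x_3,\dots,x_N$ gives $\|G_\phi\|^2\le144\,C^2/\omega$. By Lemma~\ref{lem:rank} and \eqref{eq:C}, for $L\le e^{N^2}$ and $N\ge6$,
\[
\|F-G\|^2\ \ge\ 1-\frac{144\,NL\,C^2}{\omega}\ \ge\ 1-144\,N e^{N^2-N^3}\ \ge\ 1-e^{-N^2}.\qedhere
\]
\end{proof}

\subsection{Efficiency of representing $G$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Definition \eqref{eq:G} says that $G=p\cdot\A(g_1\otimes\dots\otimes g_N)$ with
\begin{align*}
g_n(z)&=\frac1{2i}\Big(e^{(n-1)(\re z-1)+i\im z}-e^{(n-1)(\re z-1)-i\im z}\Big),\\
p(x)&=\exp\Big(\log(C\,N!)+i\sum_{j<k}\exp\big(2N^3-2+\re x_j+\re x_k\big)\Big).
\end{align*}
These are networks with activation $\exp$. Each $g_n$ has two neurons, and $p$ has a layer of $\binom N2$ neurons followed by a single neuron. By \eqref{eq:C} we have $0\le\log(C\,N!)\le N^3$, so all weights have modulus at most $2N^3-2$. For the other activations, replace each neuron by two, using
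\[
e^w=\sinh w-i\sinh\big(w+\tfrac{i\pi}2\big)=\sin\big(iw+\tfrac\pi2\big)-i\sin(iw).
\]
This keeps the depth, doubles the width, and increases the largest weight by at most $\pi/2$.
\end{proof}

The factor $p$ is a product of one function over all pairs of particles. So, like the factor in~\cite{zb}, it can also be read as a Relational Network~\cite{santoro} with multiplicative pooling.

\section{Discussion}

The proof above does not depend on this section.

\subsection{The original hard function}\label{sec:original}

For even $N$, the function in~\cite[Section 5.1]{zb} is a sum of orthogonal Slater determinants indexed by the doubly even partitions $(2\mu_1,2\mu_1,2\mu_2,2\mu_2,\dots)$. Their squared norms are proportional to $r^{8|\mu|}$, where $|\mu|=\sum_j\mu_j$ and $r=1-1/(8N^4+8)$. The argument there counts all partitions $\mu$. However, a Schur polynomial in $N$ variables vanishes when its partition has more than $N$ parts, so only those $\mu$ with at most $N/2$ parts contribute.

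This changes the conclusion for that function. The differences $m_j=\mu_j-\mu_{j+1}$, for $1\le j\le N/2$, range freely over the nonnegative integers, and $|\mu|=\sum_j jm_j$. Put $M=N^5+N$. For each $j$, the terms with $m_j\ge M$ carry a fraction $r^{8jM}\le e^{-N}$ of the squared norm. Discarding them leaves $M^{N/2}\le N^{3N}\le e^{N^2}$ determinants, with relative squared error at most $\frac N2e^{-N}<\frac1{100}$ for $N\ge6$. So that function does not satisfy the claimed lower bound. Theorem~\ref{thm:main} shows that the theorem of~\cite{zb} is nevertheless true as stated.

\subsection{Proof limitations}

Our network has small weights, but its hidden values are exponentially large and $G$ oscillates exponentially fast. Some exponential oscillation is forced by the statement. Let $H$ be smooth and antisymmetric, with kinetic energy $E=\sum_j\|\partial_{\theta_j}H\|^2$, and let $K=\lfloor(e^N-1)/2\rfloor$. The Fourier modes of $H$ outside $[-K,K]^N$ have total squared norm at most $E/K^2$. The remaining modes form a sum of at most $\binom{2K+1}{N}\le e^{N^2}$ Slater determinants. Thus any such $H$ that satisfies the lower bound $3/10$ has $E\ge\frac3{10}K^2=\Omega(e^{2N})$.

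\subsection{Open Questions}

\paragraph{Bounded energy}
By the same truncation, $e^{O(N\log N)}$ determinants approximate a function of polynomial kinetic energy to any constant accuracy. Does the ground state of some natural Hamiltonian need this many, while having a small Jastrow representation?

\paragraph{Richer ans\"atze}
Lemma~\ref{lem:rank} uses the fact that the span of the orbitals does not depend on the other particles. A Jastrow factor destroys this property, so separating the Jastrow ansatz from backflow calls for another argument.

\end{document}
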